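# Multiclass Abstention under Class-Conditional Error Constraints: An Exact Convex Relaxation and Optimal First-Order Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-class classification in which each class has its own acceptance region and error level, and the classifier abstains where regions overlap. Choosing the regions from a hypothesis class so as to minimize overlap is NP-hard to approximate, even when the class is given as a list. We show that the problem nevertheless has a convex relaxation whose objective is exactly the 0–1 abstention probability of a randomized rule. This yields a learner that makes polynomially many calls to binary empirical risk minimization, meets all $K$ constraints without slack, and competes with the best $K$-tuple of hypotheses. Its excess abstention decreases with the optimal abstention probability $r$, and we prove matching lower bounds. For VC dimension $d$, balanced classes, a common level $\alpha\le 1/10$ and $\rho=\min\{1,r+\alpha\}$, the worst-case sample complexity of excess abstention $\varepsilon\le c\rho$, at confidence $1-\delta$, is
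$$\Theta\!\left(\frac{K\,\bigl(d\rho\log(e/\rho)+\log(K/\delta)\bigr)}{\alpha\varepsilon^2}\right).$$
Learners restricted to mixtures of tuples can require more samples by a factor polynomial in $1/\alpha$.

## 1 Introduction

A triage system that sorts patients among several diagnoses rarely has to decide every case, since doubtful cases can be passed to a physician. Such a system is usually required to meet a separate error guarantee for each diagnosis, because errors on a rare class barely affect the overall error. Its operating cost is the fraction of cases that it passes on. The regime of practical interest is the one in which both the permitted errors and this fraction are small.

Kalan, Deng and Hamidi (2026) study this problem for two classes. They select two acceptance regions from a class of VC dimension $d$ and minimize the probability of their intersection. They show that the minimax excess abstention is $\sqrt{d/n}$, up to logarithms and factors depending on the error levels. At a common level $\alpha$, their proofs give a lower bound of order $\alpha\sqrt{d/n}$ and an upper bound of order $\alpha^{-1}\sqrt{d\log n/n}$. Their computational guarantee concerns a convex surrogate. They leave open both the nonconvex problem and the relation between surrogate and 0–1 ambiguity. With more classes the computational difficulty grows, because the overlap couples all $K$ regions.

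In this work, we ask whether the 0–1 problem is computationally harder than ordinary binary classification, and how many samples it needs when little abstention is necessary. A single learner answers both questions.

We first replace the regions by inclusion probabilities and couple the inclusion decisions so that they overlap as rarely as possible. The resulting objective is convex, and rounding it loses nothing (Theorem 1). We then average solutions of this relaxation over random subsamples and enlarge each inclusion probability in proportion to the disagreement among the solutions. This gives exact feasibility and a *first-order* bound, meaning one that improves as the optimal abstention probability decreases (Theorem 2). The bound is optimal already for linear classifiers (Theorem 3), and mixtures of tuples cannot attain it (Theorem 4). Finally, the learner runs in polynomial time given a binary risk minimization oracle (Theorem 5), although finding a good tuple is NP-hard (Proposition 1).

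## 2 Related Work

Lei (2014) introduced ambiguity minimization under two class-conditional constraints and analyzed plug-in rules. Sadinle, Lei and Wasserman (2019) treat many classes but minimize the expected size of the prediction set, which separates across labels. The abstention probability does not separate. Our benchmark is the $K$-class form of the one in Kalan et al. (2026), from whom we also take the device of restoring feasibility by mixing with a constant rule. Rava and Gang (2026) study a different constraint, on errors conditional on making a decision.

Kalai, Kanade and Mansour (2012) reduce reliable binary learning to agnostic learning. Gangrade, Kag and Saligrama (2021) decouple multiclass selective classification into one-sided problems. Their scheme searches over allocations of a total error budget and may lose twice that budget in coverage, whereas our relaxation loses nothing. Post-processing as a route from agnostic learning to constrained problems is also the theme of Hu et al. (2023). The pointwise formula in Theorem 1 is a classical Fréchet-type bound (Rüger, 1978), which we use here as a learning objective.

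Bousquet and Zhivotovskiy (2021) showed that abstaining at a fixed cost where good hypotheses disagree gives fast rates against a non-abstaining benchmark. Jiang (2026) determines minimax risks for binary prediction with a fixed confidence threshold. In our problem the benchmark itself abstains, and the errors are subject to hard constraints.

Our analysis builds on recent work on optimal agnostic learning. Mathiasen, Qian and Zhivotovskiy (2026) compare predictions inside and outside a random half-sample through Rademacher averages on subsets of the sample. Hanneke and Shaeiri (2026) analyze such bagging with a truncated loss. Lemma 1 refines this comparison with a margin that depends on the variance of the vote, using an offset bound of the type studied by Zhivotovskiy and Hanneke (2018). The passage to high probability is the suffix averaging of Aden-Ali et al. (2023). The sparse alternatives in our lower bound follow an idea of Massart and Nédélec (2006).

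## 3 Problem Setting

Let $(X,Y)\sim P$ take values in $\mathcal X\times[K]$, with $K\ge2$ and priors $\pi_j=P(Y=j)>0$. A *rule* $\Gamma$ assigns to each $x$ a random subset $\Gamma(x)\subseteq[K]$, and abstains when this set has at least two elements. Its class-conditional errors and ambiguity risk are
$$R_j(\Gamma)=\mathbb P(j\notin\Gamma(X)\mid Y=j),\qquad R_{\rm amb}(\Gamma)=\mathbb P(|\Gamma(X)|\ge2).$$
Given levels $\alpha_j\in(0,1)$, the rule is *feasible* if $R_j(\Gamma)\le\alpha_j$ for every $j$.

Let $\mathcal H$ be a class of functions $\mathcal X\to\{0,1\}$ with VC dimension at most $d$, where $d\ge1$. We assume that it contains the constant $\mathbf 1$; adding this function raises the dimension by at most one. A tuple $h\in\mathcal H^K$ defines the rule $\Gamma_h(x)=\{j:h_j(x)=1\}$. The benchmark and the **excess ambiguity risk** are
$$R^*_{\rm amb}=\inf\{R_{\rm amb}(\Gamma_h):h\in\mathcal H^K,\ \Gamma_h\text{ feasible}\},\qquad \mathcal E_{\rm amb}(\Gamma)=R_{\rm amb}(\Gamma)-R^*_{\rm amb}.$$

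A learner maps $n$ i.i.d. observations $Z_i=(X_i,Y_i)$ and independent randomness to a rule. As in the minimax formulation of Kalan et al. (2026), the priors are fixed and the learner may use them. We make the usual measurability assumptions.

**Definition 1 (Valid and proper learners).** A learner is *$\delta$-valid* if, for every $P$ with the given priors, its output is feasible with probability at least $1-\delta$. It is *proper* if its output is $\Gamma_h$ with $h$ drawn from a data-dependent distribution on $\mathcal H^K$, the risks being averaged over this draw.

Throughout, $0<\delta\le1/16$, and $c,C$ denote positive universal constants. We call $\beta_j=\pi_j\alpha_j$ the *budget* of class $j$, and number the classes so that $\beta_1\le\dots\le\beta_K$. Put
$$\bar\alpha=\sum_j\beta_j,\qquad N=n\beta_1,\qquad \tau_n=\max_j\sqrt{\frac{\log(j/\delta)}{n\beta_j}}.$$
Thus $N$ is the expected number of sample errors allowed by the smallest budget.

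## 4 An Exact Convex Formulation

For $u\in[0,1]^K$, define
$$W(u)=\max_{I\subseteq[K],\,|I|\ge2}\ \frac{\bigl(\sum_{j\in I}u_j-1\bigr)_+}{|I|-1}.$$
The maximum can be computed by sorting $u$. For $f:\mathcal X\to[0,1]^K$, define the surrogate ambiguity and the normalized errors by
$$A(f)=\mathbb E\,W(f(X)),\qquad e_j(f)=\beta_j^{-1}\,\mathbb E\bigl[\mathbf 1\{Y=j\}(1-f_j(X))\bigr].$$
Let $\mathcal F$ be the convex hull of $\mathcal H$, and let $A^*$ be the value of the problem
$$\underset{f\in\mathcal F^K}{\text{minimize}}\quad A(f)\qquad\text{subject to}\quad e_j(f)\le1,\quad j\in[K].\tag{4.1}$$

**Theorem 1 (Exact relaxation).** *Problem (4.1) is convex, and $A^*\le R^*_{\rm amb}$. For $f:\mathcal X\to[0,1]^K$, let $\Gamma^f(x)$ equal $[K]$ with probability $W(f(x))$ and $\{j\}$ with probability $(f_j(x)-W(f(x)))_+$, with any remaining probability assigned to $\{1\}$. This rule is well defined, and*
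$$R_{\rm amb}(\Gamma^f)=A(f),\qquad R_j(\Gamma^f)\le\alpha_je_j(f).$$
*In particular, every $f$ feasible for (4.1) gives a feasible rule with $\mathcal E_{\rm amb}(\Gamma^f)\le A(f)-A^*$.*

For $K=2$ we have $W(u)=(u_1+u_2-1)_+$. This has the form of the additive surrogate of Kalan et al. (2026), evaluated at inclusion probabilities instead of margin losses. With this change, excess surrogate ambiguity bounds excess 0–1 ambiguity with constant one, for every class and every distribution.

## 5 Minimax Rates

### 5.1 Bagged Learner and Upper Bound

Let $m=\lfloor n/3\rfloor$. Let $\kappa$ be the smallest integer power of two that is at least $\max_j\sqrt{4\log(j/\delta)/(m\beta_j)}$. If $m=0$ or $\kappa>1/2$, the learner always abstains.

Otherwise, for $T\subseteq[t]$, define the penalized empirical objective
$$J_{t,T}(f)=\frac2t\sum_{i\in T}W(f(X_i))+\max_j\Bigl(\frac{2}{t\beta_j}\sum_{i\in T:\,Y_i=j}(1-f_j(X_i))-1\Bigr)_+ .$$
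Fix a deterministic solver which, given $t$ and the observations in $T$, minimizes $J_{t,T}$ over $\mathcal F^K$ to accuracy $\kappa$. For $0<\theta\le\eta\le1/2$, define the *inflation map*
$$\psi(u)=\psi_{\eta,\theta}(u)=\min\{1,\ u+\eta u(1-u)+\theta\}.$$
It is concave, nondecreasing and 2-Lipschitz on $[0,1]$, and we apply it to vectors coordinatewise.

**Algorithm 1.**

1. *Vote.* Repeat the following $B=(Km)^2$ times, independently. Draw $t$ uniformly from $\{m+1,\dots,2m\}$. Form $T$ by keeping each index in $[t-1]$ with probability $1/2$. Run the solver on these observations in a uniformly random order. Let $\bar f$ be the average of the $B$ outputs.
2. *Calibrate.* Using $Z_{2m+1},\dots,Z_{3m}$, form the empirical versions $\widehat e_j$ of $e_j$ and $\widehat V$ of $V=\mathbb E[W(\bar f(X))+1-\bar f_Y(X)]$. Set
$$U(\eta,\theta)=\max\bigl\{1,\ (1+2\kappa)\bigl(\max_j\widehat e_j(\psi_{\eta,\theta}(\bar f))+\kappa\bigr)\bigr\}.$$
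Choose powers of two $1/(8n^2)\le\theta\le\eta\le1/2$ that minimize $2\eta\widehat V+2\theta+U(\eta,\theta)$.
3. *Output* $\Gamma^{\widehat f}$, where $\widehat f=1-\bigl(1-\psi_{\eta,\theta}(\bar f)\bigr)/U(\eta,\theta)$.

The algorithm uses neither $d$ nor $R^*_{\rm amb}$.

**Theorem 2 (Upper bound).** *Let $\rho=\min\{1,R^*_{\rm amb}+\bar\alpha\}$. With probability at least $1-\delta$, the output of Algorithm 1 is feasible and*
$$\mathcal E_{\rm amb}\le C\left(\sqrt{\frac{d\,\rho\log(e/\rho)}{N}}+\frac dN\log\Bigl(e+\frac Nd\Bigr)+\tau_n\right).\tag{5.1}$$

Two lemmas explain the factor $\rho$. The first shows that inflation compensates for overfitting, whatever the solver does.

**Lemma 1.** *Fix points $x_1,\dots,x_t$ and any map $T\mapsto f^T\in\mathcal F$. For a uniformly random $T\subseteq[t]$, let $g_i=\mathbb E[f^T(x_i)\mid i\in T]$ and $o_i=\mathbb E[f^T(x_i)\mid i\notin T]$. Then $\sum_i(g_i-\psi(o_i))_+$ and $\sum_i(o_i-\psi(g_i))_+$ are both at most*
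$$D=C\,\frac d\eta\log\frac{e\eta}{\theta}.$$

The second shows that inflation is cheap wherever the vote is already concentrated on the correct label.

**Lemma 2.** *For every $u\in[0,1]^K$ and $y\in[K]$,*
$$W(\psi(u))\le W(u)+2\eta\bigl(W(u)+1-u_y\bigr)+2\theta.$$

Inflation therefore costs about $\eta\rho+\theta$, and the remaining constraint violation costs about $D/N$. Balancing these terms gives (5.1).

### 5.2 Minimax Lower Bound

Let $\mathcal H_d$ be the class of linear classifiers $x\mapsto\mathbf 1\{v\cdot x\ge0\}$ on $\mathbb R^d$. It contains $\mathbf 1$ and has VC dimension $d$.

**Theorem 3 (Lower bound).** *Let $\mathcal H=\mathcal H_d$ with $d\ge6$. Suppose that $\pi_1\le1/2$ and all $\alpha_j\le1/10$. Let $r\in[0,1]$ and $\rho_0=\min\{1,r+\min_j\alpha_j\}$. For every $\delta$-valid learner, there is a distribution with the given priors and $R^*_{\rm amb}\le r$ under which, with probability greater than $\delta$,*
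$$\mathcal E_{\rm amb}\ge c\,\min\left\{1,\ \min\Bigl\{\rho_0,\sqrt{\frac{d\,\rho_0\log(e/\rho_0)}{N}}\Bigr\}+\frac dN+\tau_n\right\}.$$

When all levels are equal, the condition on $\pi_1$ is automatic and $\bar\alpha=\min_j\alpha_j$. Theorems 2 and 3 then agree up to universal constants whenever $N\ge d\log(e/\rho_0)/\rho_0$. For smaller $N$, they agree up to a factor $C\log(e+N/d)$.

**Corollary 1.** *Let $d\ge6$, $\alpha_j=\alpha\le1/10$, $\rho=\min\{1,r+\alpha\}$ and $\varepsilon\le c\rho$. Require a $\delta$-valid learner to achieve $\mathcal E_{\rm amb}\le\varepsilon$ with probability at least $1-\delta$ whenever $R^*_{\rm amb}\le r$. Then*
$$n\asymp\frac1{\alpha\varepsilon^2}\left(\frac{d\,\rho\log(e/\rho)}{\pi_1}+\max_j\frac{\log(j/\delta)}{\pi_j}\right)$$
*observations suffice for every class of VC dimension $d$, and are necessary for $\mathcal H_d$.*

The main construction spreads the budget of class 1 thinly over the regions of all other classes. Recovering a fraction of that budget then requires abstaining on a comparable fraction of all cases. Class 1 is slightly more frequent on a hidden set of mass about $\rho_0$, and the learner must locate this set. Its mass produces the factor $\rho_0$, and its number of possible locations produces the logarithm.

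The next result shows that the improvement for small $R^*_{\rm amb}$ requires improper learning.

**Theorem 4 (Proper learners).** *Let $K=2$, $\pi_1=\pi_2=1/2$, $\alpha_1=\alpha_2=\alpha\le1/10$ and $\mathcal H=\mathcal H_d$ with $d\ge2$. For every proper $\delta$-valid learner, there is a distribution with $R^*_{\rm amb}=0$ under which, with probability greater than $\delta$,*
$$\mathcal E_{\rm amb}\ge c\min\bigl\{1,\sqrt{d/(n\alpha)}\bigr\}.$$

**Remark 1.** The randomized learner of Kalan et al. (2026) is proper in this sense. At $R^*_{\rm amb}=0$ and $\varepsilon\le c\alpha$, proper learners need $\Omega(d/(\alpha\varepsilon^2))$ observations. Algorithm 1 needs $O\bigl((d\log(1/\alpha)+\alpha^{-1}\log(1/\delta))/\varepsilon^2\bigr)$, so the dimension no longer multiplies $1/\alpha$.

## 6 Optimization and Computational Guarantees

A *weighted ERM oracle* for $\mathcal H$ receives points $x_i$ and rational weights $w_i$. It returns an efficiently evaluable $h\in\mathcal H$ minimizing $\sum_iw_ih(x_i)$. This is ordinary weighted binary empirical risk minimization.

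**Theorem 5.** *Given a weighted ERM oracle and rational parameters, Algorithm 1 can be run, and its output evaluated, in time polynomial in $n$, $K$ and the input length.*

The theorem places no convexity assumption on $\mathcal H$ or on its parameterization. When $\mathcal H$ is an explicit list, the oracle is a single pass through the list. Even in that case, the search over tuples is intractable.

**Proposition 1.** *Fix a rational $\xi\in(0,1/4)$ and set all levels equal to $\xi$. Given $K$, a finitely supported $P$ and an explicit list $\mathcal H$, it is NP-hard to distinguish $R^*_{\rm amb}\le\xi$ from $R^*_{\rm amb}\ge1-3\xi$.*

Thus the best tuple can be matched in polynomial time even though its value cannot be approximated, unless P = NP.

## 7 Conclusion

Minimizing abstention under $K$ class-conditional constraints reduces to binary empirical risk minimization, with exact feasibility and a guarantee for the 0–1 ambiguity. The same learner adapts optimally to the best achievable abstention probability, which proper learners cannot do. Two gaps remain. The bounds differ by at most a logarithm when $N<d\log(e/\rho)/\rho$. They may also differ when $r$ is small and the levels have very different orders, or when the class with the smallest budget has prior above $1/2$.

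# Appendix

## A Proof of Theorem 1 [Exact relaxation]

The function $W$ is a maximum of affine functions whose coefficients lie in $[0,1]$. It is therefore convex, nondecreasing and 1-Lipschitz in $\ell_1$. It takes values in $[0,1]$, and on $\{0,1\}^K$ it equals $\mathbf 1\{\sum_ju_j\ge2\}$. Every feasible tuple is thus feasible for (4.1) with the same objective value, which gives $A^*\le R^*_{\rm amb}$.

Let $w=W(u)$ and $I=\{j:u_j>w\}$. Then $\sum_{j\in I}(u_j-w)\le1-w$. For $|I|\ge2$ this follows from the definition of $W$, and for $|I|\le1$ it follows from $u_j\le1$ and $w\le1$. Hence the probabilities defining $\Gamma^f$ sum to at most one. At a point with $f(x)=u$, the rule abstains with probability $w$ and includes $j$ with probability at least $w+(u_j-w)_+\ge u_j$. Taking expectations proves the claims. ∎

## B Proof of Theorem 2 [Upper bound]

If the learner always abstains, then $\tau_n\ge c$ and there is nothing to prove. Otherwise $\kappa\le\min\{1/2,C\tau_n\}$. Put
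$$x_j=\kappa^2m\beta_j\ge4\log(j/\delta),\qquad p=\sum_je^{-x_j}\le\delta/1000.$$
We use the concentration bounds of Lemma 4 in Appendix F, always with $\lambda=\kappa$.

**Feasibility.** Condition on $\bar f$. Apply Lemma 4(c) with $x=x_j$ to the nested events $\{Y=j,\ \bar f_j(X)\le s\}$, for rational $s\in[0,1]$. Each function $1-\psi_{\eta,\theta}$ is a uniform limit of nonnegative combinations of the indicators $\mathbf 1\{\cdot\le s\}$ with total weight at most one. Hence, with probability at least $1-p$,
$$e_j(\psi_{\eta,\theta}(\bar f))\le e^\kappa\bigl(\widehat e_j(\psi_{\eta,\theta}(\bar f))+\kappa\bigr)\le U(\eta,\theta)\quad\text{for all }j,\eta,\theta.$$
Thus $e_j(\widehat f)\le1$, and Theorem 1 gives feasibility.

**Reference parameters.** Let $u=d/N$. We may assume $u\le1$, since the excess is at most one. Put $\rho'=\max\{\rho,u\}$ and $L'=\log(e/\rho')$. Fix $\eta$ by rounding $\min\{1/2,\sqrt{uL'/\rho'}\}$ down to a power of two, and fix $\theta$ by rounding $\eta\rho'$ down in the same way. Since $u\ge1/n$, this deterministic pair belongs to the algorithm's grid. From now on, $\psi$ and $D$ refer to this pair. Define
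$$\Delta=\eta\rho+\theta+\frac{D}{m\beta_1}+\kappa\le C\bigl(\sqrt{u\rho'L'}+uL'+\tau_n\bigr).$$
Considering $\rho\ge u$ and $\rho<u$ separately shows that $\Delta$ is bounded by the right side of (5.1). It suffices to prove $\mathcal E_{\rm amb}\le C\Delta$, and we may assume $\Delta\le1$.

**The objective of a comparator.** Fix a feasible tuple $f^*$ with $r=A(f^*)\le R^*_{\rm amb}+\kappa$. Let $G_t=\mathbb E_TJ_{t,T}(f^*)$, where $T$ is a uniform subset of $[t]$. For scalars indexed by $t$, a bar denotes the average over $t=m+1,\dots,2m$.

Suppose that $Q=\mu^{-1}\sum_i\xi_i$ with independent $\xi_i\in[0,1]$, that $\mathbb EQ\le z\le1$, and that $2\kappa^2\mu\ge x\ge2$. The inequalities $y_+\le e^{\kappa\mu y}/(\kappa\mu)$ and $e^\kappa-1\le\kappa+\kappa^2$ give
$$\mathbb E(Q-z-3\kappa)_+\le(\kappa\mu)^{-1}e^{-2\kappa^2\mu}\le\kappa e^{-x}.$$
We apply this under the joint law of the sample and $T$. For the first term of $J_{t,T}(f^*)$ take $(\mu,z,x)=(t/2,r,x_1)$. For its $j$th normalized error take $(t\beta_j/2,1,x_j)$. It follows that $\mathbb E(J_{t,T}(f^*)-r-6\kappa)_+\le2\kappa p$. By Jensen's and Markov's inequalities, with probability at least $1-2p$,
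$$\bar G\le r+7\kappa.\tag{B.1}$$

**Leave-one-out bounds.** Fix $t$ and the sample. For $T\subseteq[t]$, let $f^T$ be the solver's output averaged over the orderings of $T$. By convexity, $f^T$ is still $\kappa$-optimal. Let $g_{ij}$ and $o_{ij}$ be the quantities of Lemma 1 for its $j$th coordinate, and write $g_i,o_i$ for the corresponding vectors. Set
$$a_t=\frac1t\sum_{i\le t}W(g_i),\qquad v_t=\max_j\Bigl(\frac1{t\beta_j}\sum_{i\le t:\,Y_i=j}(1-g_{ij})-1\Bigr)_+ .$$
Jensen's inequality gives $a_t+v_t\le\mathbb E_TJ_{t,T}(f^T)\le G_t+\kappa$. On the event (B.1), therefore,
$$\bar a+\bar v\le R^*_{\rm amb}+9\kappa\le6.\tag{B.2}$$

The first bound of Lemma 1 gives
$$\frac1{t\beta_j}\sum_{i\le t:\,Y_i=j}(1-\psi(o_{ij}))\le1+v_t+\frac D{m\beta_1}.\tag{B.3}$$
Since $W$ is nondecreasing and 1-Lipschitz, the second bound gives $\sum_iW(o_i)\le\sum_iW(\psi(g_i))+KD$. Apply Lemma 2 with $y=Y_i$, and use $K\beta_1\le1$, to obtain
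$$\frac1t\sum_{i\le t}W(o_i)\le a_t+2\eta\bigl(a_t+\bar\alpha(1+v_t)\bigr)+2\theta+\frac D{m\beta_1}.\tag{B.4}$$

**Population bounds.** Let $F^{(t)}$ be the mean of $f^T$ over uniform $T\subseteq[t-1]$. It is a symmetric function of $Z_1,\dots,Z_{t-1}$. The same function, trained on $(Z_l)_{l\le t,\,l\ne i}$ and evaluated at $X_i$, equals $o_i$. So (B.3) and (B.4) are leave-one-out bounds, and Lemma 4(b) applies.

We use it with $x=x_j$ for the loss $\mathbf 1\{Y=j\}(1-\psi(F^{(t)}_j(X)))$, and with $x=x_1$ for the loss $W(F^{(t)}(X))$. Let $F$ be the average of the $F^{(t)}$. Both losses are convex in the prediction. Together with (B.2), this shows that, outside a further event of probability $4p$,
$$\max_je_j(\psi(F))\le1+\bar v+C\Delta,\qquad A(F)\le\bar a+C\Delta.\tag{B.5}$$

Given the sample, $\bar f$ is an average of $B$ independent functions with mean $F$. The variable $\zeta=\sum_j\mathbb E_X|\bar f_j(X)-F_j(X)|$ has mean at most $K/\sqrt B$ and bounded differences $K/B$. By McDiarmid's inequality, with probability at least $1-\delta/4$,
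$$\zeta\le\bigl(1+\sqrt{\log(4/\delta)}\bigr)/m\le\kappa\beta_1.$$
The last step uses $m\kappa\beta_1=x_1/\kappa\ge8\log(1/\delta)$. By the Lipschitz bounds on $\psi$ and $W$, (B.5) then holds with $\bar f$ in place of $F$. Moreover, $1-s\le2(1-\psi(s))+2\theta$ for $s\in[0,1]$. Hence $V\le C(\rho+\Delta)$ and $\eta V\le C\Delta$.

**Calibration.** By Hoeffding's inequality and Lemma 4(a), outside an event of probability $3p$,
$$|\widehat V-V|\le2\kappa,\qquad\widehat e_j(\psi(\bar f))\le e^\kappa e_j(\psi(\bar f))+\kappa\quad\text{for all }j.$$
In particular, $U(\eta,\theta)\le1+\bar v+C\Delta$.

Let $(\widehat\eta,\widehat\theta)$ be the selected pair and $\widehat U=U(\widehat\eta,\widehat\theta)$. The function $\widehat f$ is a mixture of $\psi_{\widehat\eta,\widehat\theta}(\bar f)$ and the all-ones vector, with weight $1-1/\widehat U\le\widehat U-1$ on the latter. Convexity, Lemma 2 and the selection rule give
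$$\begin{aligned}A(\widehat f)&\le A(\bar f)+2\widehat\eta V+2\widehat\theta+\widehat U-1\\&\le A(\bar f)+2\eta V+2\theta+U(\eta,\theta)-1+4\kappa\\&\le\bar a+\bar v+C\Delta\ \le\ R^*_{\rm amb}+C\Delta.\end{aligned}$$
The total failure probability is at most $10p+\delta/4\le\delta$. ∎

## C Proof of Theorem 3 [Lower bound] and Corollary 1

**A Lagrangian certificate.** For finitely supported $P$ and multipliers $\lambda_j\ge0$, define the cost of a set $I\subseteq[K]$ at $x$ by
$$c_x(I)=P(X=x)\mathbf 1\{|I|\ge2\}+\sum_{j\notin I}\lambda_jP(X=x,Y=j).$$
Every feasible rule satisfies
$$R_{\rm amb}(\Gamma)\ge\sum_x\mathbb Ec_x(\Gamma(x))-\sum_j\lambda_j\beta_j.\tag{C.1}$$
Equality holds for a rule that uses every budget exactly. If a tuple $h$ does so, then every feasible $\Gamma$ satisfies
$$\mathcal E_{\rm amb}(\Gamma)\ge\sum_x\bigl[\mathbb Ec_x(\Gamma(x))-c_x(\Gamma_h(x))\bigr].\tag{C.2}$$
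We prove the three terms of the bound separately, which suffices after adjusting $c$. All masses below are joint probabilities of a point and a label.

**Common construction for Parts I and II.** Let $1\le k\le\lfloor d/3\rfloor-1$. The support consists of a point $o$ and the points $(b,i,j)\in[k]\times[M]\times\{2,\dots,K\}$. Given $\sigma\in[M]^k$, call $(b,i,j)$ *special* if $i=\sigma_b$, and *ordinary* otherwise.

Embed $(b,i,j)$ in $\mathbb R^{3k+3}$ as $(\mathbf e_b\otimes(1,i,i^2),\,j,\,j^2,\,0)$, and embed $o$ as the last basis vector. Any function $p_b(i)+p(j)$ with quadratic $p_b$ and $p$, and with an arbitrary value at $o$, is then linear. In particular, $\mathcal H_d$ realizes the following regions:

- $o$ together with the special points, using $\frac12-(i-\sigma_b)^2$;
- all points with $j=l$, using $\frac12-(j-l)^2$;
- the ordinary points with $j=l$, using $(i-\sigma_b)^2-\frac12-M^2(j-l)^2$.

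Let $h_1$ be the first region. The *abstaining tuple* takes $h_l$, for $l\ge2$, to be the second region. The *disjoint tuple* takes it to be the third.

In both parts we choose numbers $w_j\in[\pi_j-\beta_j,\pi_j]$, so that $w=\sum_{j\ge2}w_j\in[0.45,1]$, and a number $q\le3\beta_1\le0.3\pi_1$. All mass not otherwise assigned is placed at $o$. There, class 1 will have mass at least $0.8\pi_1$, and the other classes will have total mass $s\le0.1$. The multipliers will satisfy $\lambda_1\ge1/(2q)$ and $\lambda_j\le1+2q$ for $j\ge2$.

At $o$, the set $\{1\}$ then costs at most $s+0.06\pi_1$. Any set of size at least two costs at least $s+0.8\pi_1$, and any set omitting 1 costs more than one. So $o$ contributes a nonnegative term to (C.2).

For a rule $\Gamma$, write
$$a_{b,i}=\sum_{j\ge2}\frac{w_j}w\,\mathbb P\bigl(\Gamma(b,i,j)\ne\{j\}\bigr).$$

**Part I: the first-order term.** Take
$$k=\lfloor d/3\rfloor-1,\qquad M=\lceil256/\rho_0\rceil,\qquad\gamma=\min\Bigl\{1,\sqrt{\frac{kM\log M}{16N}}\Bigr\}.$$
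If $r\ge\rho_0/2$, set $w_j=\pi_j-\beta_j$ and use the abstaining tuple. Otherwise every $\alpha_j\ge1/M$, and we set $w_j=(\pi_j-\beta_j)/(1-1/M)$ and use the disjoint tuple. Define $q$ by $qw(1-1/M)=\beta_1$.

Under $P_\sigma$, the point $(b,i,j)$ has class-$j$ mass $w_j/(kM)$. Its class-1 mass is $q$ times this if it is ordinary, and $q(1+\gamma)$ times this if it is special. The total class-1 mass away from $o$ is at most $2\beta_1$. The chosen tuple uses every budget exactly. Its ambiguity is at most $2/M\le r$ in the first case, and zero in the second.

Choose $\lambda_1=1+1/(q(1+\gamma/2))$ and $\lambda_j=1+q(1+\gamma)$ for $j\ge2$. In units of $w_j/(kM)$, the costs are as follows.

| Point | Cost of $\{j\}$ | Cost of any other set |
|---|---|---|
| Ordinary | $1+q-\frac\gamma{2+\gamma}$ | at least $1+q$ |
| Special | $1+q(1+\gamma)+\frac\gamma{2+\gamma}$ | at least $1+q(1+\gamma)$ |

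At a special point, both $\{1\}$ and $\{1,j\}$ attain the bound in the last column. Let $\widehat\sigma_b$ maximize $a_{b,i}$ over $i$, and let $d_H$ denote Hamming distance. For a feasible rule, (C.2) gives
$$\mathcal E_{\rm amb}\ge\frac{\gamma w}{3kM}\sum_{b,i}\bigl|a_{b,i}-\mathbf 1\{i=\sigma_b\}\bigr|\ge\frac{\gamma w}{3kM}\,d_H(\widehat\sigma,\sigma).$$

Each differing coordinate contributes $\frac{qw}{kM}\gamma\log(1+\gamma)$ to $\mathrm{KL}(P_\sigma\|P_{\sigma'})$. For uniform $\sigma$, the mutual information $\mathcal I$ between $\sigma$ and the sample is therefore at most $2N\gamma^2/M\le(k\log M)/8$. A Hamming ball of radius $k/4$ has at most $2^kM^{k/4}\le M^{k/2}$ elements. Fano's inequality for approximate recovery (Duchi and Wainwright, 2013) gives
$$\mathbb P\bigl(d_H(\widehat\sigma,\sigma)\le k/4\bigr)\le\frac{\mathcal I+\log2}{\log(M^k/M^{k/2})}\le\frac12.$$
Hence, for some $\sigma$, with probability at least $1/2-\delta>\delta$, the output is feasible and
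$$\mathcal E_{\rm amb}\ge\frac{\gamma w}{12M}\ge c\min\Bigl\{\rho_0,\sqrt{d\rho_0\log(e/\rho_0)/N}\Bigr\}.$$

**Part II: the term $d/N$.** We may assume $N\ge1$, since otherwise $\tau_n\ge1$ and Part III suffices. Take
$$k=\min\{\lfloor d/3\rfloor-1,\lfloor N\rfloor\},\quad M=1+\lceil32n/k\rceil,\quad w_j=\pi_j-\beta_j,\quad q=\beta_1/w.$$
An ordinary point has class-$j$ mass $w_j/(k(M-1))$, and class-1 mass $q$ times this. A special point has class-1 mass $w_j/(16nw)$ and no other mass. The disjoint tuple uses every budget exactly and has zero ambiguity.

Choose $\lambda_1=1/(2q)$ and $\lambda_j=1$ for $j\ge2$. At an ordinary point, $\{j\}$ costs half the class-$j$ mass, and every other set costs at least that whole mass. At a special point, $\{1\}$ costs zero and $\{j\}$ costs $w_j/(32N)$. Since $k\le N$, (C.2) gives
$$\mathcal E_{\rm amb}\ge\frac w{32N}\sum_bQ_b,\qquad Q_b=1-a_{b,\sigma_b}+\frac1{M-1}\sum_{i\ne\sigma_b}a_{b,i}\in[0,2].$$

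Changing $\sigma_b$ changes the distribution only on a set of mass at most $1/(8n)$. It therefore changes the law of the sample by at most $1/8$ in total variation. Compare $\mathbb Ea_{b,i}$ under $\sigma$ with its value after $\sigma_b$ is replaced by $i$. Averaging over $\sigma$ and $i\ne\sigma_b$ gives $\mathbb EQ_b\ge7/8$.

So for some $\sigma$ we have $\sum_bQ_b\ge k/2$ with probability at least $1/4$. With probability at least $1/4-\delta>\delta$, the output is also feasible, and then $\mathcal E_{\rm amb}\ge wk/(64N)\ge c\min\{1,d/N\}$.

**Part III: the confidence term.** Use the points $z_l=(1,l,l^2)$, $l\in[K]$. Each singleton is realized by $\mathcal H_d$. Under $P^0$, class $j$ has mass $\beta_j\pi_l/(1-\pi_j)$ at each $z_l$ with $l\ne j$, and its remaining mass at $z_j$. The rule $z_l\mapsto\{l\}$ is feasible, so $R^*_{\rm amb}=0$.

Let $j^*$ have the largest prior among $2,\dots,K$. Every other class has prior at most $1/2$. For $j\ne j^*$ and $\gamma\le1$, obtain $P^j$ from $P^0$ by multiplying the masses of class $j$ away from $z_j$ by $1+\gamma$, and reducing its mass at $z_j$ accordingly.

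Let $\Lambda=1/(1-\pi_{j^*})$. Under $P^j$, choose $\lambda_{j^*}=1$, $\lambda_j=\Lambda+1/(16\beta_j)$, and $\lambda_i=\Lambda$ for the other classes. At $z_l$:

- class $l$ has mass at least $0.8\pi_l$;
- the classes other than $l$ and $j^*$ contribute at most $4\pi_l\sum_{i\ne j^*}\lambda_i\beta_i\le0.65\pi_l$ to the cost of $\{l\}$;
- if $l\ne j^*$, class $j^*$ contributes its mass, which is at most $0.1\Lambda\pi_l$.

The cost of $\{l\}$ is thus at most the total mass of $z_l$, and also at most $0.8\lambda_l\pi_l$. So $\{l\}$ has minimum cost. By (C.1), every rule feasible for $P^j$ has ambiguity at least $\lambda_j\gamma\beta_j\ge\gamma/16$ under $P^j$. Since $P^j\le2P^0$, its ambiguity under $P^0$ is at least $\gamma/32$. Let $E$ be the event that the output has this last property. By validity, $E$ has probability at least $1-\delta$ under each $P^j$.

Let $k$ attain the maximum in $\tau_n$, and set $\gamma=\min\{1,\tau_n/2\}$. Mix the sample laws $(P^j)^n$ uniformly over $j\in[k]\setminus\{j^*\}$, a set of size at least $k/2$. Let $\mathcal L$ be the density of this mixture with respect to $(P^0)^n$. Under $P^0$, the functions $dP^j/dP^0-1$ have mean zero, disjoint supports and second moments at most $2\gamma^2\beta_j$. Hence
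$$\mathbb E_0\mathcal L^2\le1+\frac2k\,e^{2n\gamma^2\beta_k}\le1+\frac2{\sqrt{k\delta}}\le\frac3{\sqrt\delta}.$$
By Cauchy–Schwarz, $\mathbb P_0(E)\ge(1-\delta)^2\sqrt\delta/3>\delta$. ∎

**Comparison of the bounds and proof of Corollary 1.** The function $s\log(e/s)$ increases on $(0,1]$, so (5.1) remains true when $R^*_{\rm amb}$ is replaced by an upper bound $r$. Write $u=d/N\le1$ and $L=\log(e/\rho)$.

If $u\le\rho/L$, then
$$\sqrt u\log(e+1/u)\le C\sqrt{\rho/L}\,\log(e+L/\rho)\le C\sqrt{\rho L}.$$
The second term of (5.1) is then absorbed by the first, and the bounds match. If $u>\rho/L$, then $\rho L\le u\log^2(e/u)$, so the first two terms of (5.1) are at most $Cu\log(e/u)$.

For $\varepsilon\le c\rho$, the stated sample size falls in the first case, which proves sufficiency. Necessity follows from Parts I and III. ∎

## D Proof of Theorem 4 [Proper learners]

Let $k=d-1$, let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis, and put
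$$x_1=-\mathbf e_0,\qquad x_2=\mathbf e_0,\qquad z_i^\pm=\mathbf e_0\pm\mathbf e_i.$$
Let $\gamma=\min\{1,\sqrt{k/(2n\alpha)}\}$ and $\sigma\in\{\pm1\}^k$.

Conditionally on $Y=1$, assign probability $\alpha/2$ to $x_2$, probability $\alpha/(2k)$ to each $z_i^{-\sigma_i}$, and probability $(1+\gamma)\alpha/(2k)$ to each $z_i^{\sigma_i}$. The remainder, which is at least $0.8$, goes to $x_1$. Conditionally on $Y=2$, assign $\alpha$ to $x_1$ and $1-\alpha$ to $x_2$. The vectors $v=-\mathbf e_0+2\sum_i\sigma_i\mathbf e_i$ and $-v$ define a feasible pair with zero ambiguity.

Consider a feasible distribution over pairs $(h_1,h_2)$. Let $a,a',b,b'$ be the respective probabilities of
$$h_1(x_2)=1,\qquad h_1(x_1)=0,\qquad h_2(x_1)=1,\qquad h_2(x_2)=0.$$
Set $\widehat\sigma_i=2h_1(z_i^+)-1$, and let $Q$ be the mean of $d_H(\widehat\sigma,\sigma)/k$ over the draw of $h_1$.

If $h_1(x_2)=0$, linearity forces $h_1$ to reject at least one of $z_i^+,z_i^-$, so it rejects $z_i^{-\widehat\sigma_i}$. The first constraint therefore implies
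$$0.8a'+\alpha(1-a)+\tfrac12\alpha\gamma(Q-a)\le\alpha.$$
Hence $a\ge\gamma Q/3$ and $a'\le a/4$. The second constraint reads $(1-\alpha)b'+\alpha(1-b)\le\alpha$, so $b'\le b/4$. Both $x_1$ and $x_2$ have marginal mass at least $0.4$. Consequently
$$R_{\rm amb}\ge0.4\bigl[(a-b')+(b-a')\bigr]\ge0.3a\ge\gamma Q/10.$$

Sample laws for neighboring sign vectors have KL divergence at most $n\alpha\gamma^2/(4k)\le1/8$, and hence total variation at most $1/4$. Testing each coordinate gives $\mathbb EQ\ge3/8$ for uniform $\sigma$. So for some $\sigma$ we have $Q\ge1/8$ with probability at least $2/7$. Intersecting with the event of feasibility completes the proof, since $2/7-\delta>\delta$. ∎

## E Proofs of Theorem 5 and Proposition 1

**Proof of Theorem 5.** Only the solver requires an argument. We use two results of Grötschel, Lovász and Schrijver (1988, Chapter 6), for rational polytopes with a known polynomial bound on the encoding length of their vertices or facets. First, linear optimization and separation are equivalent in oracle-polynomial time. Second, either oracle allows a rational point of the polytope to be written as a convex combination of vertices in oracle-polynomial time.

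Let $\mathcal Q\subseteq[0,1]^T$ be the convex hull of the vectors $(h(X_i))_{i\in T}$, $h\in\mathcal H$. The ERM oracle optimizes over $\mathcal Q$, so we can separate over $\mathcal Q^K$. The objective $J_{t,T}$ is a maximum of affine functions of polynomial encoding length, and an active one is found by sorting. We can therefore separate over the polytope
$$\{(f,z):f\in\mathcal Q^K,\ J_{t,T}(f)\le z\le2\},$$
which is nonempty because $\mathbf 1\in\mathcal H$.

Minimizing $z$ gives an exact minimizer. Decompose each of its $K$ components into vertices of $\mathcal Q$. A hypothesis realizing a vertex $v$ is returned by the oracle call with weights $1-2v_i$. ∎

**Proof of Proposition 1.** We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). For every $s>0$, there is a finite alphabet $\Sigma$ for which the following is NP-hard. Given a graph with a set of allowed label pairs on each edge, distinguish the case in which some labeling satisfies every edge from the case in which every labeling satisfies a fraction less than $s$.

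Take $\ell=(2/\xi)\log(1/\xi)$ and $s=1/(8\ell^2)$. Pad $\Sigma$ with unusable labels so that $t=\lfloor\xi|\Sigma|\rfloor\ge\xi|\Sigma|/2$. Let $\mu$ be the law of a vertex drawn proportionally to its degree, paired with a uniform label.

Create one class for each edge, concentrated on a private point, with total prior $\xi$ over these classes. A last class has prior $1-\xi$ and law $\mu^t$ on sequences of $t$ vertex–label pairs. The list $\mathcal H$ contains $\mathbf 1$ and the set of all sequences. For each edge $uv$ and allowed pair $(a,b)$, it also contains the set consisting of that edge's private point and all sequences containing $(u,a)$ or $(v,b)$. Since $t$ is constant, the construction has polynomial size.

A labeling that satisfies every edge gives a feasible tuple with ambiguity at most $t/|\Sigma|\le\xi$.

Now suppose that every labeling satisfies a fraction less than $s$, and take any feasible tuple. We claim that the edge classes together cover $\mu^t$-mass at least $1-\xi$. This is clear if one of them uses $\mathbf 1$. Otherwise each edge selects an allowed pair, and these pairs define a list of labels at each vertex.

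If the degree-weighted mean list size were at most $\ell$, then at least half of the edges would have list sizes summing to at most $4\ell$. Choosing labels uniformly from the lists would satisfy an expected fraction at least $1/(8\ell^2)$, a contradiction. The selected vertex–label pairs therefore have $\mu$-mass above $\ell/|\Sigma|$. The covered sequences have mass at least $1-e^{-\ell t/|\Sigma|}\ge1-\xi$, as claimed.

The last class also covers $\mu^t$-mass at least $1-\xi$. The ambiguity is thus at least $(1-\xi)(1-2\xi)\ge1-3\xi$. ∎

## F Auxiliary Results

**Lemma 3.** *Let $\mathcal G\subseteq\{0,1\}^a$ be nonempty with VC dimension at most $d$, and let $\sigma_i$ be independent uniform signs. For $0<\nu\le1$,*
$$\mathbb E\max_{h\in\mathcal G}\sum_{i\le a}(\sigma_i-\nu)h_i\le C\,\frac d\nu\log\Bigl(e+\frac{a\nu^2}d\Bigr).$$

*Proof.* Assume $a\ge1$ and let $s=\min\{a,d/\nu^2\}$. By Haussler (1995), $\mathcal G$ has a Hamming net $\mathcal G_k\subseteq\mathcal G$ of radius $s2^{-k}$ and size at most $(C2^ka/s)^d$. For large $k$ this net equals $\mathcal G$. Project $h$ successively onto the coarser nets, ending at some $h^0\in\mathcal G_0$ within distance $2s$ of $h$. Then
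$$\sum_i(\sigma_i-\nu)h_i\le\sum_i(\sigma_i-\nu)h_i^0+\sum_i\sigma_i(h_i-h_i^0)+2\nu s.$$
Each fixed $h^0$ satisfies $\mathbb E\exp\bigl(\nu\sum_i(\sigma_i-\nu)h^0_i\bigr)\le1$. So the expected maximum of the first term is at most $\nu^{-1}\log|\mathcal G_0|$.

At level $k$ there are at most $|\mathcal G_{k+1}|$ increments, each of Euclidean norm at most $\sqrt{s2^{-k}}$. The expected maximum of the second term is therefore at most
$$\sum_{k\ge0}\sqrt{2s2^{-k}\log|\mathcal G_{k+1}|}\le C\sqrt{sd\log(ea/s)}.$$
Substituting the value of $s$ proves the lemma. ∎

**Proof of Lemma 1.** Replacing $T$ by its complement exchanges $g$ and $o$, so it suffices to bound the first sum. Let $\sigma_i=1$ if $i\in T$, and $\sigma_i=-1$ otherwise. Write $f_i=f^T(x_i)$. Then
$$g_i=\mathbb E[(1+\sigma_i)f_i],\qquad o_i=\mathbb E[(1-\sigma_i)f_i].$$

Split the indices with $g_i>\psi(o_i)$ into $I_0$, where $o_i\le1/2$, and $I_1$, where $o_i>1/2$. These sets do not depend on $T$. On both of them $\psi(o_i)<1$, so the truncation in $\psi$ is inactive. For $i\in I_0$,
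$$g_i-\psi(o_i)\le g_i-(1+\tfrac\eta2)o_i-\theta\le(2+\tfrac\eta2)\,\mathbb E[(\sigma_i-\tfrac\eta5)f_i]-\theta.$$
For $i\in I_1$,
$$g_i-\psi(o_i)\le(1-\tfrac\eta2)(1-o_i)-(1-g_i)-\theta\le(2-\tfrac\eta2)\,\mathbb E[(-\sigma_i-\tfrac\eta5)(1-f_i)]-\theta.$$

Sum each inequality over its set. A linear functional has the same supremum over $\mathcal F$ as over $\mathcal H$, and complementing a class preserves its VC dimension. By Lemma 3, each sum is at most
$$\sup_{a\ge0}\Bigl[C\frac d\eta\log\Bigl(e+\frac{a\eta^2}d\Bigr)-\theta a\Bigr]=\frac d\eta\,\sup_{y\ge0}\Bigl[C\log(e+y)-\frac\theta\eta y\Bigr]\le C'\frac d\eta\log\frac{e\eta}\theta.\qquad∎$$

**Proof of Lemma 2.** Fix $I$ with $|I|\ge2$, and let $I'=I\setminus\{y\}$, which is nonempty. The definition of $W$, applied to $I'\cup\{y\}$, gives $\sum_{j\in I'}u_j\le|I'|W(u)+1-u_y$. Hence
$$\sum_{j\in I}u_j(1-u_j)\le1-u_y+\sum_{j\in I'}u_j\le|I|W(u)+2(1-u_y).$$
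It follows that
$$\sum_{j\in I}\psi(u_j)-1\le(|I|-1)W(u)+\eta|I|W(u)+2\eta(1-u_y)+\theta|I|.$$
Divide by $|I|-1$, use $|I|\le2(|I|-1)$, and maximize over $I$. ∎

**Lemma 4.** *Let $\lambda,x>0$.*

*(a) Let $\xi_t\in[0,1]$ be a finite adapted sequence, and let $p_t$ be the conditional mean of $\xi_t$ given the past. Each of the following holds with probability at least $1-e^{-x}$:*
$$\sum_tp_t\le e^\lambda\Bigl(\sum_t\xi_t+\frac x\lambda\Bigr),\qquad\sum_t\xi_t\le e^\lambda\sum_tp_t+\frac x\lambda.$$

*(b) Let $S_t=(Z_1,\dots,Z_t)$ be i.i.d., and let $\ell(z;S)\in[0,1]$ be symmetric in $S$. Write $L_t=t^{-1}\sum_{i\le t}\ell(Z_i;S_t^{-i})$, where $S_t^{-i}$ omits $Z_i$. With probability at least $1-2e^{-x}$,*
$$\sum_{t=m+1}^{2m}\mathbb E_Z\,\ell(Z;S_{t-1})\le e^{2\lambda}\Bigl(\sum_{t=m+1}^{2m}L_t+\frac{2x}\lambda\Bigr).$$

*(c) Let $(E_s)$ be a countable increasing family of events with probabilities $p_s$. Let $n_s$ count how many of $m$ i.i.d. observations fall in $E_s$. With probability at least $1-e^{-x}$, we have $mp_s\le e^\lambda(n_s+x/\lambda)$ for all $s$.*

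*Proof.* (a) The variables $\exp((1-e^{-\lambda})p_t-\lambda\xi_t)$ and $\exp(\lambda\xi_t-(e^\lambda-1)p_t)$ have conditional means at most one. Apply Markov's inequality to their products over $t$. Then use $1-e^{-\lambda}\ge\lambda e^{-\lambda}$ and $e^\lambda-1\le\lambda e^\lambda$.

(b) This is the argument of Aden-Ali et al. (2023). Let $\xi_t=\ell(Z_t;S_{t-1})$. In forward time, its conditional mean is $\mathbb E_Z\ell(Z;S_{t-1})$. For reverse time, let $\mathcal B_t$ be generated by the unordered sample $S_t$ and by $Z_{t+1},\dots,Z_{2m}$. Then $\mathcal B_t\subseteq\mathcal B_{t-1}$, the variable $\xi_t$ is $\mathcal B_{t-1}$-measurable, and $\mathbb E[\xi_t\mid\mathcal B_t]=L_t$. Apply the first bound of (a) in forward time and the second in reverse time.

(c) Indices with $p_s=1$ satisfy the claim almost surely, so discard them. Let $b=1-e^{-\lambda}$. The product
$$M_s=\prod_{i\le m}\Bigl(e^{-\lambda}+b\,\frac{\mathbf 1\{Z_i\notin E_s\}}{1-p_s}\Bigr)$$
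is a nonnegative martingale in $s$ with mean one. Apply the maximal inequality to increasing finite sets of indices. With probability at least $1-e^{-x}$, for every $s$,
$$x\ge\log M_s\ge-\lambda n_s+(m-n_s)\frac{bp_s}{1-p_s+bp_s},$$
where we used $\log(1+y)\ge y/(1+y)$.

If $n_s>e^{-\lambda}mp_s$, the claim is immediate. Otherwise $m-n_s\ge m(1-p_s+bp_s)$, so $bmp_s\le\lambda n_s+x$. The claim follows from $b\ge\lambda e^{-\lambda}$. ∎
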